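\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Critical Confidence Weight for Social Learning with One Random Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite network, agents that consult one random neighbor per round learn the truth almost surely, whatever weight $\alpha<1$ they give to their own beliefs. We ask whether this remains true when finitely many informed agents live in an unbounded population. On the line it does for every $\alpha>0$. On the planar grid there is a critical weight $\alpha_c$, which is positive if the data are weak. Above it all agents learn the truth. Below it every agent returns infinitely often to near certainty in the wrong hypothesis, although its error probability vanishes and full communication would succeed. On a torus of $K$ agents, the time of an agent's last error jumps at $\alpha_c$ from $K^{1+o(1)}$ to $O(1)$. We also characterize the networks on which belief replacement ($\alpha=0$) succeeds.
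\end{abstract}

\section{Introduction}
In non-Bayesian social learning \cite{jadbabaie,nedic,lalitha}, agents alternate between processing private observations and pooling beliefs with their neighbors. A basic guarantee is that a few informed agents suffice to teach the truth to the whole network. \.Inan, Kayaalp, Telatar and Sayed \cite{inan} showed that this guarantee, and even the rate of learning, is preserved when each agent pools with only one random neighbor per round. The confidence weight $\alpha$ that an agent gives to its own belief plays no role in their limit. They remark that for $\alpha=0$ one might expect correct beliefs to be overwritten and lost, and they show that this does not prevent learning. In their setting the network is fixed and finite, so the informed agents make up a positive fraction of it. This suggests a question: \emph{can random selection make agents lose the truth when the informed are a vanishing minority, and how much self-confidence prevents it?}

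Besides \cite{inan}, the closest works are \cite{bajovic12,bajovic22} and \cite{elboim}. The first two show that periods of isolation in a finite random network can reduce the error exponent. We borrow this mechanism. There the error probability still decays exponentially, so almost sure learning is not at stake. The effect of network size is studied in \cite{carpentiero}, but with time tending to infinity first. Infinite networks are treated by Elboim, Peres and Peretz \cite{elboim}, who prove that asynchronous averaging of bounded i.i.d.\ initial opinions converges almost surely on every infinite connected graph of bounded degree. Their model has no streaming data. We follow them in using high moments of the backward weights, but we need the sharp order of decay of these moments. To our knowledge, a transition in the confidence weight has not been identified before. We prove the following results.
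\begin{itemize}
\item[(i)] On the line, all agents learn the truth almost surely for every $\alpha\in(0,1)$.
\item[(ii)] On the plane, the error probability decays polynomially. We identify its exponent and the almost sure lower envelope of the log-belief ratios. Almost sure learning holds above a \emph{critical weight} $\alpha_c$ and fails below it. The standard algorithm always succeeds.
\item[(iii)] On a torus of $K$ agents, which is a network of the kind considered in \cite{inan}, the last error of a given agent occurs at time $O(1)$ if $\alpha>\alpha_c$ and at time $K^{1+o(1)}$ if $0<\alpha<\alpha_c$.
\item[(iv)] On any strongly connected network, replacement learns the truth almost surely if and only if the selection chain is positive recurrent.
\end{itemize}

\section{Notation}
Boldface letters are random. We write $e_k$ for the unit mass at $k$, and $u(\mathcal A)\triangleq\sum_{k\in\mathcal A}u(k)$ for a vector $u$. Its $\ell_1$ and $\ell_2$ norms are $\|u\|_1$ and $\|u\|$. For a random variable, $\|\bm X\|_{L^q}\triangleq(\E|\bm X|^q)^{1/q}$. For a function $h$ on a grid, $\nabla h(k)$ is the maximum of $|h(\ell)-h(k)|$ over the sites $\ell$ adjacent to $k$. Logarithms are natural, and $\pi$ is the usual constant. The positive constants $C,c$ may change from line to line. They may depend on the model and on parameters that have been fixed, but not on time indices, moment orders, initial weight vectors or the network size.

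\section{Problem Formulation}
A countable set of agents must decide between the true hypothesis $\theta^\circ$ and an alternative $\theta$. At time $i$, agent $k$ observes $\bm\xi_{k,i}\sim L_k(\cdot|\theta^\circ)$. We set
\begin{equation}
\bx_{k,i}\triangleq\log\frac{L_k(\bm\xi_{k,i}|\theta^\circ)}{L_k(\bm\xi_{k,i}|\theta)},\qquad d_k\triangleq\E[\bx_{k,i}].
\end{equation}
The vectors $\bx_i=(\bx_{k,i})_k$ are i.i.d.\ over time. Their entries may be dependent.

\begin{assumption}\label{as:data}
The set $\cS\triangleq\{k:d_k>0\}$ of informed agents is finite and nonempty. For $k\in\cS$, the two likelihoods are mutually absolutely continuous, and $\E[e^{t\bx_{k,1}}]<\infty$ for all real $t$.
\end{assumption}

Thus $\bx_{k,i}=0$ outside $\cS$. The variable $\bchi_i\triangleq\max_k|\bx_{k,i}|$ has all exponential moments, and $\|\bchi_i\|_{L^q}\le Cq$. Since $\E[e^{-\bx_{k,1}}]=1$, we have $\bbP(\bx_{k,1}<0)>0$ for $k\in\cS$. By convexity we also have
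\begin{equation}\label{eq:one}
\E[e^{-\ip{v}{\bx_1}}]\le1\quad\text{if } v\ge0 \text{ and } v(\cS)\le1 .
\end{equation}

At each time, agent $k$ chooses agent $\ell$ with probability $a_{\ell k}$. The choices are independent across agents and times, and independent of the data. We write $A\triangleq[a_{\ell k}]$. In Section~\ref{sec:analysis} the network is the following one.

\begin{assumption}\label{as:grid}
The agents are the sites of $\Z^D$. Each agent chooses itself with probability $a\in(0,1)$, and each adjacent site with probability $(1-a)/(2D)$.
\end{assumption}

The lazy Metropolis rule used in \cite{inan} corresponds to $a=1/2$.

\subsection{The Algorithm}
We use the algorithm of \cite{inan} with uniform initial beliefs. Let $\alpha\in[0,1)$ and $\bar\alpha\triangleq1-\alpha$. If $k$ chooses $\ell$ at time $i$, then
\begin{align}
\bm\psi_{k,i}(\cdot)&\propto L_k(\bm\xi_{k,i}|\cdot)\,\bm\mu_{k,i-1}(\cdot),&&\text{(Adapt)}\\
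\bm\mu_{k,i}(\cdot)&\propto\bm\psi_{k,i}(\cdot)^{\alpha}\,\bm\psi_{\ell,i}(\cdot)^{\bar\alpha}.&&\text{(Combine)}
\end{align}
Let $\bm A_i$ be the matrix whose $k$th column is $e_\ell$ in that case. Put $\bm B_i\triangleq\alpha I+\bar\alpha\bm A_i$ and $B\triangleq\alpha I+\bar\alpha A$. The log-belief ratio $\bl_{k,i}\triangleq\log(\bm\mu_{k,i}(\theta^\circ)/\bm\mu_{k,i}(\theta))$ equals $\bl_{k,i}^{[i]}$, where
\begin{equation}\label{eq:unroll}
\bl_{k,i}^{[N]}\triangleq\sum_{n=1}^N\ip{\bm B_{i-n+1}\cdots\bm B_i\,e_k}{\bx_{i-n+1}}.
\end{equation}
This partial sum depends only on the rounds $i-N+1,\dots,i$. Agent $k$ \emph{learns the truth} if $\bl_{k,i}\to\infty$, and it \emph{errs} at time $i$ if $\bl_{k,i}\le0$. The \emph{standard algorithm}, in which agents hear all their neighbors, is obtained by replacing every $\bm B_i$ with $B$.

\section{Analysis of the Algorithm}\label{sec:analysis}
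Let $p_n\triangleq B^ne_0$. We use the following estimates for symmetric lazy random walks \cite[Theorem 5.1]{hebisch}, \cite[Chapter 2]{lawler}:
\begin{align}
p_n(k)&\le C(1+n)^{-D/2},\label{eq:pup}\\
p_n(k)&\ge cn^{-D/2}\quad(n\text{ large},\ \|k\|^2\le Dn),\label{eq:plow}\\
\nabla p_n(k)&\le C(1+n)^{-(D+1)/2}e^{-c\|k\|^2/(1+n)}.\label{eq:grad}
\end{align}
For fixed $k$, we also have $p_n(k)\sim(2\pi n\bar\alpha(1-a)/D)^{-D/2}$.

If $D\ge3$, then \eqref{eq:pup} shows that $\E|\bl_{k,i}|$ is bounded, so neither algorithm learns. For the rest of this section let $D\in\{1,2\}$ and $0<\alpha<1$. For $D=2$,
\begin{equation}\label{eq:kappa}
\E[\bl_{k,i}]\sim\kappa_\alpha\log i,\qquad\kappa_\alpha\triangleq\frac{\kappa}{\bar\alpha},\quad\kappa\triangleq\frac{\sum_\ell d_\ell}{\pi(1-a)}.
\end{equation}
Our aim is to show that rare downward excursions of $\bl_{k,i}$ are also of order $\log i$, and to find their size.

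For a finitely supported probability vector $w$, define
\begin{equation}
\bw_0\triangleq w,\quad\bw_n\triangleq\bm B_n\bw_{n-1},\quad\bs_n\triangleq\sum_{j=1}^n\ip{\bw_j}{\bx_j}.
\end{equation}
We write $\bbP_w,\E_w$ for this process, and $\bbP_k,\E_k$ when $w=e_k$. For each fixed $i$, the sequence $(\bl_{k,i}^{[n]})_{n\le i}$ has the law of $(\bs_n)_{n\le i}$ under $\bbP_k$.

As in the random average process \cite{ferrari,balazs}, $\bw_n$ is the conditional law, given the choices, of a walker $\bY_n$. At each step the walker stays put with probability $\alpha$, and otherwise follows the choice of its current site. Unconditionally, it is a random walk with kernel $B$. We first show that a positive $\alpha$ makes the weights spread out.

\begin{lemma}\label{lem:collide}
For all $w$ and all integers $q,T\ge1$,
\begin{equation}
\Big\|\sum_{0\le n<T}\|\bw_n\|^2\Big\|_{L^q}\le Cq\sqrt T.
\end{equation}
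\end{lemma}
\begin{proof}
Take two walkers that are independent given the choices. Then $\E_w\|\bw_n\|^2=\bbP(\bY_n=\bY_n')$. The first coordinate $\bm\Delta_n$ of $\bY_n-\bY_n'$ is a martingale with increments bounded by $2$. The submartingale $|\bm\Delta_n|$ has drift $c=2\alpha\bar\alpha(1-a)/D$ whenever $\bY_n=\bY_n'$. Therefore
\begin{equation}
c\sum_{n<T}\E_w\|\bw_n\|^2\le\E|\bm\Delta_T-\bm\Delta_0|\le2\sqrt T.
\end{equation}
We finish with Khas'minskii's argument \cite{khas}. Suppose that $f\ge0$ and $\E_w\sum_{n<T}f(\bw_n)\le M$ for all $w$. Expanding the power, ordering the $q$ time indices and applying the Markov property gives
\begin{equation}\label{eq:khas}
\E_w\Big[\Big(\sum_{n<T}f(\bw_n)\Big)^q\Big]\le q!\,M^q.
\end{equation}
The choice $f=\|\cdot\|^2$ proves the lemma.
\end{proof}

Since $B$ is symmetric, every function $f$ satisfies
\begin{multline}\label{eq:tele}
\ip{\bw_n}{f}-\E_w\ip{\bw_n}{f}\\
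=\sum_{j<n}\ip{\bw_{j+1}-B\bw_j}{B^{n-j-1}f}.
\end{multline}
To bound such sums, let $h_j$ be deterministic functions and reveal the choices one at a time. The choice of agent $\ell$ at step $j+1$ contributes to $\ip{\bw_{j+1}-B\bw_j}{h_j}$ a martingale difference bounded by $2\bw_j(\ell)\nabla h_j(\ell)$. Burkholder's inequality \cite{burkholder} states that $\|\sum\bm\delta_j\|_{L^q}^2\le q^2\|\sum\bm\delta_j^2\|_{L^{q/2}}$ for martingale differences $\bm\delta_j$ and $q\ge2$. Hence
\begin{multline}\label{eq:burk}
\Big\|\sum_{j<n}\ip{\bw_{j+1}-B\bw_j}{h_j}\Big\|_{L^q}^2\\
\le4q^2\Big\|\sum_{j<n}\sum_\ell\bw_j(\ell)^2\,\nabla h_j(\ell)^2\Big\|_{L^{q/2}}.
\end{multline}
We use this to bound the weight of a single site at its natural order.

\begin{lemma}\label{lem:kernel}
For all $w$, all $k$, all $n\ge1$ and all even $q\ge2$,
\begin{equation}
\|\bw_n(k)\|_{L^q}\le Cq^{12}n^{-D/2}.
\end{equation}
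The constant depends only on $a$ and $\alpha$.
\end{lemma}
\begin{proof}
Let $L$ be a large integer, to be chosen at the end. No constant below depends on it. Let $m_n$ be the supremum of $\|\bw_n(\cQ)\|_{L^q}^2$ over all $w$ and all cubes $\cQ$ of side $L$. Put $\rho_n\triangleq(1+n/L^2)^{-D}$.

Fix such a cube and a point $k\in\cQ$, and let $f\triangleq p_{L^2}(\cdot-k)$. By \eqref{eq:plow}, $\bw_n(\cQ)\le CL^D\ip{\bw_n}{f}$. By \eqref{eq:pup}, $L^D\E_w\ip{\bw_n}{f}\le C\sqrt{\rho_n}$. We bound the fluctuation by \eqref{eq:tele} and \eqref{eq:burk}, with $h_j=p_{L^2+n-j-1}(\cdot-k)$.

Split time into intervals $[b,b+L)$ with $b\in\{0,L,2L,\dots\}$, and tile space by cubes $\cQ'$ of side $L$. During one interval, $\cQ'$ can only receive mass that lies at time $b$ in the $3^D$ cubes around it, itself included. Linearity, the Markov property and Lemma~\ref{lem:collide} give
\begin{equation}\label{eq:block}
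\Big\|\sum_{b\le j<b+L}\ \sum_{\ell\in\cQ'}\bw_j(\ell)^2\Big\|_{L^{q/2}}\le Cq\sqrt L\,m_b.
\end{equation}
Put $r=L^2+n-b$. For $j<n$ in this interval, $r/2\le L^2+n-j\le r$. Since $r\ge L^2$, \eqref{eq:grad} yields
\begin{equation}
\sum_{\cQ'}\max_{j}\max_{\ell\in\cQ'}\nabla h_j(\ell)^2\le Cr^{-D-1}\big(\sqrt r/L\big)^D.
\end{equation}
Adding up the blocks, we obtain for some $C_1\ge1$
\begin{equation}\label{eq:boot}
m_n\le C_1\rho_n+\frac{Cq^3}{L^{3/2}}\sum_{b<n}\Big(1+\frac{n-b}{L^2}\Big)^{-\frac D2-1}m_b .
\end{equation}

We claim that the sum in \eqref{eq:boot}, with $\rho_b$ in place of $m_b$, is at most $CL\rho_n$. For $b\ge n/2$ we have $\rho_b\le4\rho_n$, and the coefficients sum to at most $CL$. For $b<n/2$ the coefficients are at most $Cu^{-D/2-1}$, where $u=1+n/L^2$. Moreover, $\sum_{b<n}\rho_b$ is at most $CL$ if $D=2$, and at most $CL\log(2u)$ if $D=1$. The claim follows.

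Consequently, if $m_b\le2C_1\rho_b$ for all $b<n$, then
\begin{equation}
m_n\le C_1\rho_n\big(1+Cq^3L^{-1/2}\big).
\end{equation}
Take $L=\lceil C_2q^6\rceil$ with $C_2$ large. Since $m_0\le1$, induction gives $m_n\le2C_1\rho_n$ for all $n$. Thus $m_n\le Cq^{12D}n^{-D}$.
\end{proof}

The next lemma controls the evidence that is more than $N$ rounds old. Let $\bar\bs_n\triangleq\bs_n-\E_w[\bs_n]$.

\begin{lemma}\label{lem:old}
For all $w$, all even $q\ge2$ and $1\le N\le n\le2N$,
\begin{equation}\label{eq:dyadic}
\|\bar\bs_n-\bar\bs_N\|_{L^q}\le Cq^{14}N^{3/4-D/2}.
\end{equation}
If $D=2$, $y$ is large and $N\ge y^{60}$, then for all $w$,
\begin{align}
\sup_{n\ge N}\bbP_w\big(|\bar\bs_n-\bar\bs_N|>1\big)&\le y^{-y/2},\label{eq:old}\\
\bbP_w\Big(\inf_{n\ge N}\bs_n<\bs_N-1\Big)&\le y^{-y/2}.\label{eq:late}
\end{align}
\end{lemma}
\begin{proof}
The sum $\bg_n\triangleq\sum_{j=1}^n\ip{\bw_j}{\bx_j-d}$ is a martingale. By Burkholder's inequality and Lemma~\ref{lem:kernel}, for all $n\ge N$,
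\begin{equation}\label{eq:g}
\|\bg_n-\bg_N\|_{L^q}\le Cq^{14}\Big(\sum_{N<j\le n}j^{-D}\Big)^{1/2}.
\end{equation}
By \eqref{eq:tele}, the rest of $\bar\bs_n-\bar\bs_N$ is the sum on the left of \eqref{eq:burk} with
\begin{equation}
h_j=\sum_{\max(N,j)<m\le n}B^{m-j-1}d.
\end{equation}
Let $n\le2N$. For $j<N/2$, \eqref{eq:grad} gives $\nabla h_j\le CN^{(1-D)/2}$ everywhere. By Lemma~\ref{lem:collide}, these terms contribute at most $CqN^{3/2-D}$ to the norm on the right of \eqref{eq:burk}. For $j\ge N/2$, \eqref{eq:grad} gives
\begin{equation}
\|\nabla h_j\|\le C\sum_{m\le2N}(1+m)^{-D/4-1/2}\le CN^{1/4}.
\end{equation}
By Lemma~\ref{lem:kernel}, these terms contribute at most $Cq^{24}N^{3/2-D}$. Together with \eqref{eq:g}, this proves \eqref{eq:dyadic}.

For $D=2$, summing \eqref{eq:dyadic} over dyadic scales gives the bound $Cq^{14}N^{-1/4}$ for all $n\ge N$. For an even $q\in[y,y+2]$, this bound is at most $y^{-1/2}$. Markov's inequality now gives \eqref{eq:old}. Since $d\ge0$, we have $\bs_n-\bs_N\ge\bg_n-\bg_N$. Hence \eqref{eq:late} follows in the same way from \eqref{eq:g} and Doob's maximal inequality.
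\end{proof}

For $D=1$, \eqref{eq:dyadic} gives $\|\bar\bs_i\|_{L^8}\le Ci^{1/4}$. Therefore $\bbP(|\bl_{k,i}-\E\bl_{k,i}|>\epsilon\sqrt i)$ is summable for every $\epsilon>0$, and the Borel--Cantelli lemma settles this case.

\begin{corollary}[The Line]
If $D=1$ and $0<\alpha<1$, then for every $k$, almost surely,
\begin{equation}
\frac{\bl_{k,i}}{\sqrt i}\to\sqrt{\frac{2}{\pi\bar\alpha(1-a)}}\ \sum_\ell d_\ell .
\end{equation}
\end{corollary}

From now on $D=2$. To measure how misleading the recent evidence can be, define $\bz\triangleq\sup_{n\ge0}(-\bs_n)$ and
\begin{equation}\label{eq:tau}
\tau(\alpha)\triangleq\sup\Big\{t\ge0:\ \sup_w\E_w[e^{t\bz}]<\infty\Big\}.
\end{equation}
For fixed choices and data, $\bs_n$ is linear in $w$, so $\bz$ is convex in $w$. We also define the finite constant
\begin{equation}
\bar\tau\triangleq\sup\Big\{t\ge0:\ a\max_{k\in\cS}\E[e^{-t\bx_{k,1}}]\le1\Big\}.
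\end{equation}

\begin{lemma}\label{lem:tau}
The function $\tau$ is nondecreasing on $(0,1)$, and $1\le\tau(\alpha)\le\bar\tau$.
\end{lemma}
\begin{proof}
By \eqref{eq:one}, $e^{-\bs_n}$ is a supermartingale. Hence
\begin{equation}\label{eq:ville}
\bbP_w(\bz>y)\le e^{-y},
\end{equation}
and $\tau\ge1$. On the event that $k\in\cS$ chooses itself $n$ times in a row, all the mass stays at $k$. Thus $\E_k[e^{t\bz}]\ge(a\E[e^{-t\bx_{k,1}}])^n$ for all $n$, and $\tau\le\bar\tau$.

Now let $0<t<\tau(\alpha)$, and put
\[
\phi(w)\triangleq\log\E[e^{-t\ip{w}{\bx_1}}],\quad v(w)\triangleq\phi(w)+\log\E_w[e^{t\bz}].
\]
Both functions are bounded, and both are convex by H\"older's inequality. Dropping the term $n=0$ from $\bz$ and conditioning on the first step gives
\begin{equation}\label{eq:super}
\E_w[e^{v(\bw_1)-v(w)}]\le e^{-\phi(w)}.
\end{equation}
Let $\alpha<\alpha'<1$ and $\eta\triangleq(1-\alpha')/\bar\alpha$. With the same choices, one step with weight $\alpha'$ leads to $\bw_1'=(1-\eta)w+\eta\bw_1$. By convexity,
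\begin{equation}
\big(v(\bw_1')-v(w)\big)/\eta\le v(\bw_1)-v(w).
\end{equation}
So $v/\eta$ satisfies \eqref{eq:super} for the weight $\alpha'$. It follows that, for this weight, $\exp(-t\bs_n+v(\bw_n)/\eta-\phi(\bw_n))$ is a supermartingale. The maximal inequality gives $\bbP_w(\bz>y)\le Ce^{-ty}$ for all $w$, so $\tau(\alpha')\ge t$.
\end{proof}

Although $\tau$ is defined by a worst case over $w$, it governs the recent evidence of every agent.

\begin{lemma}\label{lem:tail}
For every $k$, uniformly over $3y^{60}\le N\le y^{62}$,
\begin{equation}
\lim_{y\to\infty}\frac1y\log\bbP_k(\bs_N\le-y)=-\tau(\alpha).
\end{equation}
\end{lemma}
\begin{proof}
The upper bound follows from \eqref{eq:tau} and Markov's inequality. We prove the lower bound in three steps. Let $\bz_n\triangleq\max_{0\le j\le n}(-\bs_j)$, and let $\cS^+$ consist of $\cS$ and the sites adjacent to it.

\emph{Step 1.} If $F\ge0$ is convex and nondecreasing, then for all $w$,
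\begin{equation}\label{eq:maxp}
\E_w[F(\bz)]\le\max_{\ell\in\cS^+}\E_\ell[F(\bz)].
\end{equation}
We prove this with $\bz_n$ on the left by induction on $n$, and then let $n\to\infty$. The case $n=0$ is clear. By convexity we may take $w=e_\ell$. If $\ell\in\cS^+$, there is nothing to prove. Otherwise $\bs_1=0$, and we apply the induction hypothesis at $\bw_1$.

\emph{Step 2.} We claim that
\begin{equation}\label{eq:step2}
\max_{\ell\in\cS^+}\bbP_\ell(\bz>y)\ge e^{-\tau y-o(y)}.
\end{equation}
If not, there are $t>\tau$ and arbitrarily large $y$ for which the left side is at most $e^{-ty}$. For such $y$, \eqref{eq:ville} and \eqref{eq:maxp} give, for all $w$,
\begin{align}
\bbP_w(\bz>y+1)&\le\E_w[(\bz-y)^+]\nonumber\\
&\le\int_y^\infty\min(e^{-ty},e^{-u})\,du\nonumber\\
&\le(ty+1)e^{-ty}.
\end{align}
Let $\bzeta$ be the first $n$ with $-\bs_n>y+1$. If $\bzeta<\infty$, then $-\bs_{\bzeta}\le y+1+\bm X$, where $\bm X\triangleq\sup_n\bw_n(\cS)\bchi_n$. For every $r>0$,
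\begin{equation}
e^{r\bm X}\le e^r+\sum_{n\ge1}\bw_n(\cS)^2\bchi_n^2e^{r\bchi_n}.
\end{equation}
By Lemma~\ref{lem:kernel}, the right side has bounded mean, uniformly in $w$. Fix $t'\in(\tau,t)$ and $\eta\in(t'/t,1)$. H\"older's inequality gives
\begin{equation}
\E_w[e^{-t'\bs_{\bzeta}};\bzeta<\infty]\le Ce^{t'y}\big((ty+1)e^{-ty}\big)^\eta\le\tfrac12
\end{equation}
for one sufficiently large $y$ of the above kind. The numbers $H_n\triangleq\sup_w\E_w[e^{t'\bz_n}]$ are finite. By the strong Markov property, $H_n\le e^{t'(y+1)}+H_n/2$. They are therefore bounded, which contradicts $t'>\tau$.

\emph{Step 3.} Let $M=\lceil y^{60}\rceil$ and $T=\lceil\sqrt y\rceil$. For $\ell\in\cS^+$, let $\mathcal G$ be the following event on $M$ rounds of choices and data: the process started at $e_\ell$ has $\bz_M>y+y^{2/3}$, and $\bchi_n\le y^2$ in all these rounds. The second condition fails with probability at most $CMe^{-y^2}$. By \eqref{eq:step2} and \eqref{eq:late}, we can choose $\ell$ so that $\bbP(\mathcal G)\ge e^{-\tau y-o(y)}$.

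Take a shortest path from $k$ to $\ell$. Its length is bounded, because $\cS^+$ is finite. Let $\mathcal H$ be the event that, in each of the first $T$ rounds, every agent on the path chooses its successor, $\ell$ chooses itself, and $\bchi_n\le C$. For a suitable $C$, we have $\bbP(\mathcal H)\ge e^{-CT}$. On $\mathcal H$ the walker advances with probability $\bar\alpha$ per round until it reaches $\ell$. Hence $\|\bw_T-e_\ell\|_1\le Ce^{-cT}$ and $\bs_T\le CT$.

Suppose that $\mathcal H$ occurs and that $\mathcal G$ occurs in the next $M$ rounds. This has probability at least $e^{-\tau y-o(y)}$. Stochastic matrices do not increase $\ell_1$ distances, so for some $n\le T+M\le N$,
\begin{equation}
\bs_n\le CT-y-y^{2/3}+CMy^2e^{-cT}\le-y-\sqrt y.
\end{equation}
Restart the process at the first time that $\bs_n\le-y-\sqrt y$. By \eqref{eq:pup}, $\E_w|\bs_j|\le C\log N=o(\sqrt y)$ for all $w$ and $j\le N$. Thus $\bs_N\le-y$ with conditional probability at least $1/2$.
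\end{proof}

We can now combine the old and the recent evidence.

\begin{theorem}[The Plane]\label{thm:plane}
Let $D=2$ and $0<\alpha<1$. For every $k$, $\bl_{k,i}/\log i\to\kappa_\alpha$ in probability. For every $b<\kappa_\alpha$,
\begin{equation}\label{eq:poly}
\bbP(\bl_{k,i}\le b\log i)=i^{-\tau(\alpha)(\kappa_\alpha-b)+o(1)}.
\end{equation}
Moreover, almost surely,
\begin{equation}\label{eq:liminf}
\liminf_{i\to\infty}\frac{\bl_{k,i}}{\log i}=\gamma(\alpha)\triangleq\frac{\kappa}{1-\alpha}-\frac1{\tau(\alpha)}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:dyadic}, the variance of $\bl_{k,i}$ is bounded. With \eqref{eq:kappa}, this gives the first claim.

For a large integer $J$, put $N=\lceil(\log J)^{61}\rceil$. Apply \eqref{eq:old} with $y=\log J$, together with \eqref{eq:kappa} and a union bound. Outside an event whose probability decays faster than any power of $J$, we get
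\begin{equation}\label{eq:split}
\bl_{k,i}=\bl_{k,i}^{[N]}+(\kappa_\alpha+o(1))\log J,\qquad J\le i\le2J.
\end{equation}
Take $i=J$ and apply Lemma~\ref{lem:tail} with $y=(\kappa_\alpha-b\pm\epsilon)\log J$. Letting $\epsilon\to0$ gives \eqref{eq:poly}. For $b<\gamma(\alpha)$ these probabilities are summable, so the limit inferior is at least $\gamma(\alpha)$.

Now let $\gamma(\alpha)<b<\kappa_\alpha$, and choose $\epsilon>0$ such that $r\triangleq\tau(\alpha)(\kappa_\alpha-b+\epsilon)<1$. The variables $\bl^{[N]}_{k,J+jN}$, $1\le j\le J/N$, depend on disjoint rounds, so they are independent. There are $J^{1-o(1)}$ of them. By Lemma~\ref{lem:tail}, each is at most $-(\kappa_\alpha-b+\epsilon)\log J$ with probability $J^{-r+o(1)}$. With \eqref{eq:split}, this shows that
\begin{equation}\label{eq:many}
\bbP\big(\bl_{k,i}\le b\log i\text{ for some }i\in[J,2J]\big)\to1.
\end{equation}
Hence, almost surely, $\bl_{k,i}\le b\log i$ infinitely often. Let $b$ decrease to $\gamma(\alpha)$.
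\end{proof}

By Lemma~\ref{lem:tau}, $\gamma$ is strictly increasing and $\kappa_\alpha-1\le\gamma(\alpha)\le\kappa_\alpha-1/\bar\tau$. Setting $\alpha_c\triangleq\inf\{\alpha\in(0,1):\gamma(\alpha)>0\}$, we obtain the transition.

\begin{corollary}[Critical Confidence]\label{cor:crit}
Let $D=2$. If $\alpha_c<\alpha<1$, then almost surely $\bm\mu_{k,i}(\theta^\circ)\to1$ for all $k$. If $0<\alpha<\alpha_c$, then almost surely, for all $k$,
\begin{equation}
\liminf_{i\to\infty}\bm\mu_{k,i}(\theta^\circ)=0,\qquad\limsup_{i\to\infty}\bm\mu_{k,i}(\theta^\circ)=1.
\end{equation}
The critical weight satisfies
\begin{equation}\label{eq:bounds}
1-\kappa\bar\tau\le\alpha_c\le\max(1-\kappa,0).
\end{equation}
\end{corollary}

We close this section with two remarks. First, the analysis in \cite{inan} reverses the time index, which amounts to studying $\bs_i$ in place of $\bl_{k,i}$. The two have the same law at each time, but on the plane their paths behave differently. By \eqref{eq:dyadic} with $q=8$, the sequence $\bar\bs_{2^j}$ converges almost surely and $\sum_i\E|\bar\bs_i-\bar\bs_{2^{\lfloor\log_2i\rfloor}}|^8<\infty$. Hence $\bs_i/\log i\to\kappa_\alpha$ almost surely, and the reversed process shows no transition. Second, with finitely many wrong hypotheses, each satisfying Assumption~\ref{as:data}, the results apply to each log-belief ratio separately. The critical weight is then the largest of the individual ones.

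\section{Large Finite Networks}\label{sec:torus}
Wrap the square of odd side $R$, centered at the origin, into a torus of $K=R^2$ agents. We keep the selection rule, the informed set, the data law and the agent $k$ fixed as $K\to\infty$. Let
\begin{equation}
\bm T_K\triangleq\sup\{i\ge0:\bl_{k,i}\le0\}
\end{equation}
be the time of the last error of agent $k$. We begin with the benchmark.

\begin{lemma}
Let $0\le\alpha<1$. The standard algorithm learns the truth almost surely on $\Z^2$. On the torus, its last error time is bounded in probability as $K\to\infty$.
\end{lemma}
\begin{proof}
Let $t=6/\kappa_\alpha$. By Taylor expansion at zero, there is a $\delta>0$ such that $\log\E[e^{-t\ip{v}{\bx_1}}]\le-\frac t2\ip{v}{d}$ whenever $v\ge0$ and $v(\cS)\le\delta$. The largest entry of $B^ne_k$ is nonincreasing in $n$, and for $n<R/2$ it is the same on the torus as on the plane. Thus $(B^ne_k)(\cS)\le\delta$ once $n$ and $K$ exceed fixed constants. The transition probabilities of the torus dominate those of the plane. By \eqref{eq:kappa}, on both networks,
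\begin{equation}
\E[e^{-t\bl_{k,i}}]\le Ci^{-t\kappa_\alpha/3}=Ci^{-2}.
\end{equation}
Summing over $i$ gives both claims.
\end{proof}

For the randomized algorithm we need a bound that holds on every network and for every $\alpha$. The sum $\bs_i$ is the conditional mean of $\sum_{n\le i}\bx_{\bY_n,n}$, given the choices and the data. Let $\bm V_i$ count the visits of $\bY_1,\dots,\bY_i$ to $\cS$, and let $\beta\triangleq\max_{\ell\in\cS}\E[e^{-\bx_{\ell,1}/2}]<1$. Jensen's inequality gives
\begin{equation}\label{eq:kill}
\E[e^{-\bl_{k,i}/2}]\le\E_k[\beta^{\bm V_i}].
\end{equation}

\begin{theorem}[Time of the Last Error]\label{thm:torus}
If $\alpha_c<\alpha<1$, then $\bm T_K$ is bounded in probability as $K\to\infty$. If $0<\alpha<\alpha_c$, then
\begin{equation}
\bbP\big(K/\log^3K\le\bm T_K\le K\log^3K\big)\to1.
\end{equation}
\end{theorem}
\begin{proof}
Put $n_1=\lfloor K/\log^2K\rfloor$ and $n_2=\lfloor K\log^3K\rfloor$.

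\emph{Late times.} Mean hitting times on the two-dimensional torus are at most $CK\log K$ \cite[Chapter 10]{levin}. Hence, for a larger $C$, every window of $CK\log K$ steps contains a visit to $\cS$ with conditional probability at least $1/2$. By \eqref{eq:kill}, $\bbP(\bl_{k,i}\le0)\le Ce^{-ci/(K\log K)}$. Summing over $i>n_2$ gives $\bbP(\bm T_K>n_2)\to0$.

\emph{Early times.} Run the torus and the plane with the same data, and with the same choices in the interior of the square. Their walkers can be made to agree until they reach its boundary. By the maximal Azuma--Hoeffding inequality, this happens within $n_1$ steps with probability at most $Ce^{-c\log^2K}$. For $i\le n_1$, the two versions of $\bl_{k,i}$ therefore differ in $L^1$ by at most $CKe^{-c\log^2K}$. So, for large $K$, with probability at least $1-K^{-2}$ they differ by at most $1$ for all $i\le n_1$.

If $\alpha<\alpha_c$, apply \eqref{eq:many} with $J=\lfloor n_1/2\rfloor$ and $\gamma(\alpha)<b<0$. This proves the second claim. If $\alpha>\alpha_c$, the planar process is at most $1$ only finitely often. It remains to exclude errors in $(n_1,n_2]$.

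\emph{Intermediate times, $\alpha>\alpha_c$.} For $n_1<i\le n_2$, on the torus,
\begin{equation}\label{eq:mid}
\bbP(\bl_{k,i}\le0)\le\bbP_k(\bs_{n_1}\le1)+\bbP_k(\bs_i-\bs_{n_1}\le-1).
\end{equation}
Since $\kappa_\alpha\tau(\alpha)>1$, the coupling and \eqref{eq:poly} bound the first term by $K^{-1-c}$.

Let $m=\lfloor R/3\rfloor$. For $m$ steps, a point mass evolves on the torus as it does on the plane. The Markov property, Minkowski's inequality and Lemma~\ref{lem:kernel} thus give $\|\bw_n(\cS)\|_{L^{16}}\le CK^{-1/2}$ for all $n\ge m$. Hence, outside an event of probability $o(K^{-2})$, we have $\bw_n(\cS)\le K^{-1/4}$ for all $n\in(n_1,n_2]$. Given such choices, \eqref{eq:one} shows that $\exp(-K^{1/4}(\bs_i-\bs_{n_1}))$ has mean at most one. The second term in \eqref{eq:mid} is therefore $o(K^{-2})$. The sum of \eqref{eq:mid} over $n_1<i\le n_2$ tends to zero.
\end{proof}

\section{A Special Case: Replacement}
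When $\alpha=0$, the weights never spread and Lemma~\ref{lem:collide} fails. Each belief is inherited along a single backward path, which is a Markov chain with kernel $A$. This allows us to drop Assumption~\ref{as:grid}. The argument below is in the spirit of the site recurrence criteria for coalescing random walks \cite{benjamini}.

\begin{theorem}[Replacement]\label{thm:replace}
Let $\alpha=0$, let $A$ be irreducible on a countable set, and let $k$ be any agent.
\begin{itemize}
\item[(a)] If $A$ is recurrent, then $\bl_{k,i}\to\infty$ in probability.
\item[(b)] If $A$ is positive recurrent, then $\bl_{k,i}\to\infty$ almost surely.
\item[(c)] If $A$ is not positive recurrent, then $\liminf_i\bl_{k,i}=-\infty$ almost surely.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from \eqref{eq:kill}, since $\bm V_i\to\infty$. In case (b), let $M$ bound the mean hitting time of $\cS$ from $k$ and the mean return times to $\cS$ from its points. Then $\sum_i\E_k[\beta^{\bm V_i}]\le M/(1-\beta)$. By \eqref{eq:kill}, $e^{-\bl_{k,i}/2}\to0$ almost surely.

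For (c), recall that an irreducible chain is positive recurrent if the return time to some finite set has finite mean from each point of that set \cite[Chapter 5]{bremaud}. So for some $\ell\in\cS$, the return time $\bm U$ from $\ell$ to $\cS$ has infinite mean.

Fix $M>0$. Each visit to $\cS$ can contribute negative evidence. Hence there is a path from $k$ to $\ell$, of some length $m\ge1$, such that with probability $\epsilon>0$ the walker follows it and $\bs_m\le-M$. For $i\ge m$, let $\cE_i$ be the event that the backward path from agent $k$ at time $i$ does this in its first $m$ steps and avoids $\cS$ in its remaining $i-m$ steps. On $\cE_i$ we have $\bl_{k,i}\le-M$. Also,
\begin{equation}
r_i\triangleq\bbP(\cE_i)=\epsilon\,\bbP(\bm U>i-m),\qquad\sum_ir_i=\infty.
\end{equation}
If $j\ge i+m$, then $\cE_j$ implies an event of probability $r_{j-i}$ that depends only on the rounds $i+1,\dots,j$. Thus $\bbP(\cE_i\cap\cE_j)\le r_ir_{j-i}$. The number $\bm N_J$ of events $\cE_m,\dots,\cE_J$ that occur satisfies
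\begin{equation}
\E[\bm N_J^2]\le2m\,\E[\bm N_J]+2(\E[\bm N_J])^2.
\end{equation}
By the Kochen--Stone lemma \cite{kochen}, infinitely many $\cE_i$ occur with probability at least $\limsup_J(\E\bm N_J)^2/\E[\bm N_J^2]\ge1/2$. Since $M$ is arbitrary, $\bbP(\liminf_i\bl_{k,i}=-\infty)\ge1/2$.

Finally, $|\bl_{k,i}-\bl_{k,i}^{[i-j]}|\le\bchi_1+\dots+\bchi_j$, and $\bl_{k,i}^{[i-j]}$ does not depend on the first $j$ rounds. The event in question is therefore a tail event, and it has probability one.
\end{proof}

In particular, replacement fails on the line and on the plane, however strong the data are. On the line, any positive confidence weight repairs it.

\section{Numerical Example}
We evaluate the bounds on the plane with $a=1/2$ and one informed agent at the origin. Its observations are unit-variance Gaussians with mean $0$ under $\theta^\circ$ and mean $\nu>0$ under $\theta$. Then
\begin{equation}
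\kappa=\frac{\nu^2}{\pi},\qquad\bar\tau=\frac12+\sqrt{\frac14+\frac{2\log2}{\nu^2}}.
\end{equation}
The table lists the bounds \eqref{eq:bounds}, rounded outward.
\begin{center}
\begin{tabular}{c|cccc}
$\nu$ & $0.25$ & $0.5$ & $1$ & $1.5$\\\hline
$\alpha_c\ge$ & $0.895$ & $0.768$ & $0.433$ & $0$\\
$\alpha_c\le$ & $0.981$ & $0.921$ & $0.682$ & $0.284$
\end{tabular}
\end{center}
We have $\alpha_c>0$ for $\nu\le1.47$, and $\alpha_c=0$ for $\nu\ge\sqrt\pi$. For $\nu=0.5$, the even split $\alpha=1/2$ gives $\gamma(\alpha)<-0.18$. Every agent's belief in the truth then falls below $i^{-0.18}$ infinitely often.

For weak data, the lower bound in \eqref{eq:bounds} has the correct order.

\begin{corollary}
In this example, $c\nu\le1-\alpha_c\le C\nu$ for all small $\nu$, with absolute constants.
\end{corollary}
\begin{proof}
The second inequality follows from \eqref{eq:bounds}. For the first, take $\alpha=1/2$ and let $\bm W\triangleq\sum_{n\ge0}\bw_n(0)^2$. Lemma~\ref{lem:kernel} and \eqref{eq:khas} give $\sup_w\E_w[e^{c\bm W}]\le2$ for an absolute constant $c$. Given the choices, $\bg_n$ has independent centered Gaussian increments of total variance at most $\nu^2\bm W$. Since $\bz\le\sup_n(-\bg_n)$, L\'evy's maximal inequality gives $\E_w[e^{t\bz}]\le2\E_w[e^{t^2\nu^2\bm W/2}]$. Thus $\tau(1/2)\ge c/\nu$. By Lemma~\ref{lem:tau}, $\gamma(\alpha)>0$ whenever $\alpha\ge1/2$ and $\bar\alpha<c\nu/\pi$.
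\end{proof}

\section{Discussion}
Within $i$ rounds there are stretches of order $\log i$ in which an informed agent listens only to itself and receives misleading data. On a fixed finite network such stretches are harmless, because the accumulated evidence is of order $i$. On the line, with $\alpha>0$, it is of order $\sqrt i$ and they are still harmless. On the plane the evidence is itself of order $\log i$, and the confidence weight decides which effect prevails. Full communication produces no such stretches.

Two questions remain open. Our results do not decide the case $\alpha=\alpha_c$ when $\alpha_c>0$. Also, $\tau(\alpha)$ is characterized by \eqref{eq:tau} and bounded explicitly, but we have no closed form for it, and hence none for $\alpha_c$.

\end{document}
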